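\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Deterministic sampling for sparse recovery in the Wigner-D basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bangun, Behboodi and Mathar proved that $s$-sparse expansions in $N$ Wigner-D functions can be recovered stably, with high probability, from $N^{1/6}s\log^3(s)\log(N)$ random samples, up to a constant factor. We remove the randomness. For every fixed $\gamma>0$ we construct, in deterministic polynomial time, $O(N^{1/6+\gamma}s)$ points of an equiangular grid on $\mathrm{SO}(3)$ from which $\ell_1$-minimization recovers every expansion, with an error bound of the same form. The exponent $1/6$ cannot be lowered for $s\le\sqrt N$. The main new estimate says that, on elevation intervals of length $N^{-1/6}$, the Fourier coefficients of a Wigner-D function have polylogarithmic $\ell_1$-norm in mean square. This turns sampling patterns for the discrete Fourier transform into patterns on $\mathrm{SO}(3)$. We also describe the consequence for spherical near-field measurement.
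\end{abstract}

\section{Introduction}

Suppose that a function is a combination of $s$ unknown members of an orthonormal system of size $N$. Compressed sensing shows that, if the system is uniformly bounded, then $s$ times a power of $\log N$ random samples determine the function, and that $\ell_1$-minimization finds it in a way that tolerates noise and approximate sparsity \cite{FR}. The logarithmic factors have been reduced several times; see \cite{BDJR,BIK} for recent bounds.

The natural bases on the sphere and on the rotation group are not uniformly bounded, and a power of $N$ enters the sample count. For spherical harmonics, preconditioning gives the factor $N^{1/4}$ \cite{RW}, later reduced to $N^{1/6}$ \cite{BDWZ}. For Wigner-D functions, Bangun, Behboodi and Mathar \cite{BBM16} used an inequality of Haagerup and Schlichtkrull \cite{HS} to show that
\begin{equation}\label{eq:old}
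m\ge C N^{1/6}s\log^3(s)\log(N)
\end{equation}
independent random samples suffice. With high probability, every coefficient vector $\mathbf g$ is then recovered from samples with noise at most $\epsilon$ up to an error
\begin{equation}\label{eq:olderror}
\norm{\mathbf g-\mathbf g^\#}_2\le C_1\frac{\sigma_s(\mathbf g)_1}{\sqrt s}+C_2\epsilon .
\end{equation}

This theorem does not exhibit a good set of points, and it gives no efficient test for a set that has been drawn. In antenna measurement one also wants the points to lie on a regular grid. The same authors therefore studied deterministic patterns in \cite{BBM20,BBM21}. They judged the patterns by mutual coherence, which, as they point out, leads to guarantees that need at least of the order of $s^2$ samples. Valdez, Yuffa and Wakin \cite{VYW} treated equiangular grids by expanding the Wigner-D functions in a Fourier series on the three-dimensional torus. Their points are still random, and their worst-case count is of order $N^{1/3}s\log^4N$. A randomized algorithm for Jacobi polynomials with fixed parameters is given in \cite{GGRRW}.

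Quadratic dependence on $s$ is a familiar obstacle for deterministic constructions. It occurs in the Fourier sampling schemes of \cite{Iwen,LN}. For matrices that may be designed freely, the restricted isometry property (RIP) was obtained beyond this obstacle in \cite{BDFKK}, and recently with $s^{3/2+o(1)}$ rows in \cite{KM}. Hashing gives nearly linear dependence without RIP, both for freely designed matrices \cite{Indyk} and for Walsh--Hadamard samples \cite{CI}. None of these results concerns point samples on $\mathrm{SO}(3)$.

Here we prove \eqref{eq:olderror} for a deterministic subset of an equiangular grid with
\[
m\le C_\gamma N^{1/6+\gamma}s
\]
points, where $\gamma>0$ is arbitrary, $C_1=1$, and $C_2$ depends only on $\gamma$. To our knowledge this is the first deterministic guarantee of this kind on $\mathrm{SO}(3)$ that is subquadratic in $s$. Its price, relative to \eqref{eq:old}, is the factor $N^\gamma$ in place of the logarithms.

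The proof cuts the elevation range into about $N^{1/6}$ intervals. We show that on these intervals each Wigner-D function is, on average, as simple as a single Fourier mode up to logarithms, uniformly in its degree and both orders. One pattern for Fourier sampling can then be repeated in every interval. The length of the intervals is the usual wave packet scale \cite{CF}, and the estimate is proved with spin coherent states \cite{Per}. The idea of passing to a Fourier series in all three Euler angles is taken from \cite{VYW}; doing so locally is what lowers the exponent from $1/3$ to $1/6$.

Section~\ref{sec:bg} collects definitions and standard facts. Section~\ref{sec:main} describes the sampling pattern and states the results. Section~\ref{sec:ex} applies them to near-field measurement, and Section~\ref{sec:concl} discusses their limits. The longer proofs are in the appendix.

\subsection{Notation}
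The Euler angles are the elevation $\theta$, the azimuth $\phi$ and the polarization $\chi$. Rotations about the $y$- and $z$-axes are written $R_y$ and $R_z$, and $\dist$ is geodesic distance on $\mathbb S^2$. Bold letters denote vectors and matrices. Logarithms are natural. The letters $C,c$ denote positive universal constants that may change from line to line.

\section{Definitions and Background}\label{sec:bg}

\subsection{Wigner-D Functions}

Let $\pi_l$ be the irreducible unitary representation of $\mathrm{SO}(3)$ of dimension $2l+1$. Its standard orthonormal basis $e_{-l},\dots,e_l$ satisfies $\pi_l(R_z(\phi))e_k=e^{-\ii k\phi}e_k$.

\begin{definition}
For integers $l\ge0$ and $|k|,|n|\le l$, put $N_l=\sqrt{(2l+1)/(8\pi^2)}$ and
\[
\mathrm d_l^{k,n}(\theta)=\langle \pi_l(R_y(\theta))e_n,e_k\rangle,\qquad
\mathrm D_l^{k,n}(\theta,\phi,\chi)=N_l\,e^{-\ii k\phi}\,\mathrm d_l^{k,n}(\theta)\,e^{-\ii n\chi}.
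\]
\end{definition}

Up to sign conventions, which play no role, these are the functions of \cite{BBM16}. They are orthonormal for $\sin\theta\,d\theta\,d\phi\,d\chi$ on $[0,\pi]\times[0,2\pi)^2$. We allow $\theta\in[0,2\pi)$, since $(\theta,\phi,\chi)$ and $(2\pi-\theta,\phi+\pi,\chi+\pi)$ describe the same rotation.

Fix a bandwidth $B\ge2$. There are $N=B(4B^2-1)/3$ functions with $l<B$, so $B^3\le N\le\frac43B^3$. A vector $\mathbf g\in\mathbb C^N$ defines the expansion $g=\sum_{l<B}\sum_{k,n}g_l^{k,n}\mathrm D_l^{k,n}$. We write $\sigma_s(\mathbf g)_1$ for the $\ell_1$-distance from $\mathbf g$ to the set of $s$-sparse vectors.

We use three classical facts \cite{VMK,Per}. First, $R_y(\theta)$ is conjugate to $R_z(\theta)$ by a fixed rotation. By the Cauchy--Schwarz inequality, for any unit vectors $v,v'$,
\begin{equation}\label{eq:global}
\langle\pi_l(R_y(\theta))v',v\rangle=\sum_{|q|\le l}c_qe^{\ii q\theta}\qquad\text{with}\qquad\sum_q|c_q|\le1 .
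\end{equation}
Second, the last column of the d-matrix gives a binomial distribution:
\begin{equation}\label{eq:binomial}
|\mathrm d_l^{k,l}(\theta)|^2=\binom{2l}{l+k}\Big(\frac{1+\cos\theta}2\Big)^{l+k}\Big(\frac{1-\cos\theta}2\Big)^{l-k}.
\end{equation}
Third, the \emph{coherent state} at the point $x\in\mathbb S^2$ with elevation $\beta$ and azimuth $\alpha$ is the unit vector
\begin{equation}\label{eq:coherent}
v_{\beta,\alpha}=\pi_l(R_z(\alpha)R_y(\beta))e_l=\sum_k e^{-\ii k\alpha}\,\mathrm d_l^{k,l}(\beta)\,e_k .
\end{equation}
If $x'$ has coordinates $(\beta',\alpha')$, $R$ is a rotation and $\varrho=\dist(Rx',x)$, then
\begin{equation}\label{eq:overlap}
|\langle\pi_l(R)v_{\beta',\alpha'},v_{\beta,\alpha}\rangle|=|\mathrm d_l^{l,l}(\varrho)|=\cos^{2l}(\varrho/2)\le e^{-l\varrho^2/4}.
\end{equation}

We also need the bounds $|P_J|\le1$ and, for $J\ge1$,
\begin{equation}\label{eq:bernstein}
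\sin\beta\;P_J(\cos\beta)^2\le \frac{2}{\pi J}\qquad(0\le\beta\le\pi)
\end{equation}
for the Legendre polynomials \cite[Theorem 7.3.3]{Sz}.

\subsection{Sparse Recovery from a Norm Inequality}

In place of RIP we use a standard form of the robust null space property; see \cite[Chapter 4]{FR}.

\begin{lemma}\label{lem:recovery}
Suppose that a matrix $\boldsymbol\Psi$ satisfies
\begin{equation}\label{eq:nsp}
\norm{\mathbf z}_2\le L\norm{\boldsymbol\Psi\mathbf z}_2+\frac{\norm{\mathbf z}_1}{4\sqrt s}\qquad\text{for all }\mathbf z\in\mathbb C^N .
\end{equation}
If $\norm{\mathbf g^\#}_1\le\norm{\mathbf g}_1$ and $\norm{\boldsymbol\Psi(\mathbf g^\#-\mathbf g)}_2\le2\epsilon$, then $\norm{\mathbf g-\mathbf g^\#}_2\le\sigma_s(\mathbf g)_1/\sqrt s+4L\epsilon$.
\end{lemma}
\begin{proof}
Let $\mathbf z=\mathbf g^\#-\mathbf g$ and let $S$ index $s$ largest entries of $\mathbf g$. The first assumption gives $\norm{\mathbf z_{S^c}}_1\le\norm{\mathbf z_S}_1+2\sigma_s(\mathbf g)_1$. Hence $\norm{\mathbf z}_1\le2\sqrt s\norm{\mathbf z}_2+2\sigma_s(\mathbf g)_1$. Insert this in \eqref{eq:nsp} and rearrange.
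\end{proof}

A function on a finite abelian group $G$ has an expansion $F=\sum_\xi c_\xi\,\xi$ in characters. For a probability measure $\nu$ on $G$, put
\[
\norm F_2^2=\frac1{|G|}\sum_{h\in G}|F(h)|^2=\sum_\xi|c_\xi|^2,\qquad
\norm F_A=\sum_\xi|c_\xi|,\qquad
\norm F_\nu^2=\sum_{h\in G}\nu(h)|F(h)|^2 .
\]
The quantity $\norm F_A$ is the \emph{Wiener norm} of $F$.

\begin{definition}
We call $\nu$ a \emph{$(t,L)$-sampling measure} if every $F:G\to\mathbb C$ satisfies
\[
\norm F_2\le L\norm F_\nu+\frac{2}{\sqrt t}\norm F_A .
\]
\end{definition}

\section{Main Results}\label{sec:main}

Let $M$ and $W$ be the powers of two with
\[
4B\le M<8B,\qquad \sqrt B\le W<2\sqrt B,
\]
and put $K=M/W$. All three Euler angles will be multiples of $2\pi/M$. For $0\le a<W$, let $I_a=[2\pi a/W,\,2\pi(a+1)/W]$, and let $\rho_a$ be the mean of $|\sin\theta|$ over $I_a$. We assign to $I_a$ the elevations
\[
\theta_{a,h}=\frac{2\pi(aK+h)}{M},\qquad 0\le h<K .
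\]
For a function $f$ of the elevation, $\norm f_{A,a}$ denotes the Wiener norm of $h\mapsto f(\theta_{a,h})$ on $\Z_K$.

The following estimate takes over the role that the uniform bound on preconditioned functions has in \cite{BBM16}.

\begin{proposition}[Local Wiener norms of Wigner-d functions]\label{prop:wiener}
For all $l<B$ and $|k|,|n|\le l$,
\[
\frac{2l+1}{W}\sum_{a=0}^{W-1}\rho_a\norm{\mathrm d_l^{k,n}}_{A,a}^2\le C\log^5B .
\]
\end{proposition}

The proof is in Appendix~\ref{app:wiener}. The division into intervals is essential. On the whole circle $\mathrm d_l^{0,0}$ has Wiener norm $1$, so the analogous quantity has order $l$, which can be as large as $N^{1/3}$.

Now let $G=\Z_K\times\Z_M\times\Z_M$. A probability measure $\nu$ on $G$ defines the $m=W|\supp\nu|$ sampling points
\begin{equation}\label{eq:pattern}
\Big(\theta_{a,h_1},\ \frac{2\pi h_2}M,\ \frac{2\pi h_3}M\Big),\qquad 0\le a<W,\quad h=(h_1,h_2,h_3)\in\supp\nu .
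\end{equation}
Let $\mathbf A\in\mathbb C^{m\times N}$ contain the values of the Wigner-D functions at these points. Let $\mathbf P$ be the diagonal matrix whose entry at the point $(a,h)$ is $(\rho_a\nu(h)/W)^{1/2}$. The squares of these entries sum to $2/\pi$, so
\begin{equation}\label{eq:noise}
\norm{\mathbf P\boldsymbol\eta}_2\le\norm{\boldsymbol\eta}_\infty\qquad\text{for all }\boldsymbol\eta\in\mathbb C^m .
\end{equation}

\begin{theorem}[From Fourier sampling to Wigner-D sampling]\label{thm:transfer}
If $\nu$ is a $(t,L)$-sampling measure on $G$, then
\[
\norm{\mathbf z}_2\le CL\norm{\mathbf{PAz}}_2+C\sqrt{\frac{\log^5B}{t}}\;\norm{\mathbf z}_1\qquad\text{for all }\mathbf z\in\mathbb C^N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:transfer}. The theorem accepts any sampling measure, however it was found. The restriction of a sparse Wigner-D expansion to an interval has small Wiener norm but is not Fourier sparse. We therefore need a deterministic Fourier pattern with the full factor $t^{-1/2}$ in front of the Wiener norm.

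\begin{proposition}[Deterministic sampling measures]\label{prop:fourier}
Let $r\ge2$ and let $Q\ge2$ be a power of two. Let $G$ be an abelian group with generators $\gamma_1,\dots,\gamma_r$ such that $Q\gamma_j\in\langle\gamma_1,\dots,\gamma_{j-1}\rangle$ for all $j$; for $j=1$ this means $Q\gamma_1=0$. For every $t\ge1$ there is a $(t,r^{Cr})$-sampling measure $\nu$ on $G$ with
\[
|\supp\nu|\le r^{Cr}Q^3\,t\log(4|G|).
\]
It can be computed deterministically in time polynomial in $|G|$, $Q$ and $r^r$.
\end{proposition}

This auxiliary construction is proved in full in Appendix~\ref{app:fourier}. Its ingredients are known: dilated filters from sparse Fourier algorithms \cite{GGIMS}, hashing with odd multipliers \cite{DHKP}, the reuse of one seed on successive blocks \cite{NZ}, the combination of hashing with an inner measurement matrix \cite{Indyk,GLR}, and the greedy choice of incoherent Fourier rows, as in \cite{LN}.

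\begin{theorem}[Deterministic recovery of Wigner-D expansions]\label{thm:main}
Let $B\ge2$, $1\le s\le N$, and let $\kappa\ge2$ be an integer. A deterministic algorithm, running in time polynomial in $N$ and $\kappa^\kappa$, produces a pattern of the form \eqref{eq:pattern} with
\[
m\le \kappa^{C\kappa}\,N^{1/6+1/\kappa}\,s\,\log^6N
\]
points and the following property. Let $\mathbf g\in\mathbb C^N$ be arbitrary, and let $\mathbf y=\mathbf{Ag}+\boldsymbol\eta$ with $\norm{\boldsymbol\eta}_\infty\le\epsilon$. Then every solution of
\[
\mathbf g^\#\in\arg\min\norm{\mathbf z}_1\quad\text{subject to}\quad\norm{\mathbf{PAz}-\mathbf{Py}}_2\le\epsilon
\]
satisfies
\[
\norm{\mathbf g-\mathbf g^\#}_2\le\frac{\sigma_s(\mathbf g)_1}{\sqrt s}+\kappa^{C\kappa}\epsilon .
\]
In particular, every $s$-sparse vector is recovered exactly when $\epsilon=0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The convex program is that of \cite{BBM16} with the preconditioner $\sqrt m\,\mathbf P$. A fixed $\kappa>1/\gamma$ gives the statement in the introduction. Taking $\kappa$ of order $\sqrt{\log N/\log\log N}$ gives, still in polynomial time,
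\[
m\le N^{1/6}s\,\exp\!\big(C\sqrt{\log N\log\log N}\big)=N^{1/6+o(1)}s .
\]
The constant in front of $\sigma_s(\mathbf g)_1/\sqrt s$ remains $1$, and the one in front of $\epsilon$ becomes $N^{o(1)}$.

The count is close to the best possible. This follows from the concentration of highest weight functions on thin belts, a phenomenon familiar from the sphere (compare \cite{BDWZ}).

\begin{proposition}[Necessity of the factor $N^{1/6}$]\label{prop:lower}
Let $B$ be sufficiently large and $1\le s\le\sqrt N$. Suppose that for some $m$ points of $\mathrm{SO}(3)$ and every $\epsilon>0$, some decoder recovers every $s$-sparse vector with $\ell_2$-error at most $N\epsilon$ from samples with noise at most $\epsilon$. Then $m\ge cN^{1/6}s/\sqrt{\log N}$.
\end{proposition}

The short proof is in Appendix~\ref{app:lower}. Thus, for $s\le\sqrt N$, no pattern, random or not, improves on Theorem~\ref{thm:main} by more than a factor $N^{o(1)}$.

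\section{Example: Spherical Near-Field Measurement}\label{sec:ex}

With a first-order probe, the measured field contains only the orders $n=\pm1$, and one records the two polarizations $\chi=0$ and $\chi=\pi/2$; see \cite[Section 4.2]{BBM16}. Such an expansion satisfies
\[
g(\theta,\phi,\chi)=\cos\chi\;g(\theta,\phi,0)+\sin\chi\;g(\theta,\phi,\pi/2).
\]
Two readings at a position $(\theta,\phi)$ thus give the sample at any $\chi$, and the noise grows by a factor of at most $\sqrt2$. Theorem~\ref{thm:main} therefore supplies a fixed list of $O(B^{1/2+\gamma}s)$ grid positions that works for every antenna of bandwidth $B$. A full scan uses of the order of $B^2$ positions. For large $B$ there is a saving as long as $s\le B^{3/2-2\gamma}$, whereas a guarantee quadratic in $s$ gives no saving beyond $s$ of order $B$.

The choice $n=0$ gives the same deterministic count for spherical harmonics. Its exponent agrees with the random bound of \cite{RW}, but not with the better random bound of \cite{BDWZ}.

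\section{Conclusion and Discussion}\label{sec:concl}

Randomness is not needed for stable recovery of sparse Wigner-D expansions at the rate $N^{1/6}s$, up to a factor $N^\gamma$. A Fourier pattern on a grid, repeated periodically in elevation, is enough. By Theorem~\ref{thm:transfer}, any smaller deterministic sampling measure will immediately give a smaller pattern on $\mathrm{SO}(3)$.

The result has three limits. It establishes the inequality \eqref{eq:nsp} and not RIP. Its constants are large, so it is an asymptotic statement, and we have not tested the patterns numerically. Finally, its count exceeds \eqref{eq:old} by a subpolynomial factor, and we do not claim that it is nearly optimal for $s>\sqrt N$. We leave open whether a deterministic pattern can have polylogarithmic overhead together with universal constants in \eqref{eq:olderror}.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:wiener}}\label{app:wiener}

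For $l=0$ the function is constant and the claim is clear. Let $1\le l<B$.

\medskip\noindent\emph{Step 1: basis vectors as averages of coherent states.}
Define $\beta_k\in[0,\pi]$ by $\cos\beta_k=k/l$, and put $b_k=\mathrm d_l^{k,l}(\beta_k)$. By \eqref{eq:binomial}, $|b_k|^2$ is the probability that a binomial variable with integer mean $l+k$ and variance $\sigma^2=\frac l2\sin^2\beta_k$ equals its mean. An integer mean of a binomial variable is a mode. By Chebyshev's inequality, probability at least $3/4$ is carried by at most $4\sigma+1$ integers. Hence
\begin{equation}\label{eq:bk}
|b_k|^{-2}\le\tfrac43(1+4\sigma)\le4\big(1+\sqrt l\sin\beta_k\big).
\end{equation}
Let $\alpha,\alpha'$ be independent and uniform in $[0,2\pi)$. By \eqref{eq:coherent}, $b_ke_k=\E[e^{\ii k\alpha}v_{\beta_k,\alpha}]$, and likewise for $e_n$. The triangle inequality gives
\begin{equation}\label{eq:average}
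\norm{\mathrm d_l^{k,n}}_{A,a}\le\frac{\E\norm{f_{\alpha,\alpha'}}_{A,a}}{|b_kb_n|},\qquad
f_{\alpha,\alpha'}(\theta)=\langle\pi_l(R_y(\theta))v_{\beta_n,\alpha'},v_{\beta_k,\alpha}\rangle .
\end{equation}

\medskip\noindent\emph{Step 2: only nearby pairs contribute.}
Let $x,x'\in\mathbb S^2$ have coordinates $(\beta_k,\alpha)$ and $(\beta_n,\alpha')$. Put
\[
\delta=16\sqrt{\frac{\log B}{l}},\qquad p(\theta)=\mathbb P\big(\dist(R_y(\theta)x',x)\le\delta\big).
\]
The $j$th Fourier coefficient of $h\mapsto e^{\ii q\theta_{a,h}}$ on $\Z_K$ is a geometric sum. Its modulus is at most $\min\{1,(2K\Delta_j)^{-1}\}$, where $\Delta_j$ is the distance from $q/M-j/K$ to $\Z$. Summing over $j$ gives $\norm{e^{\ii q\theta}}_{A,a}\le C\log B$. By \eqref{eq:global}, therefore, $\norm{f_{\alpha,\alpha'}}_{A,a}\le C\log B$ for all $\alpha,\alpha'$.

Fix any $\theta\in I_a$, and suppose that $\dist(R_y(\theta)x',x)>\delta$. The length of $I_a$ is $2\pi/W\le2\pi/\sqrt l\le\delta/2$. So the distance stays above $\delta/2$ throughout $I_a$, and \eqref{eq:overlap} gives $|f_{\alpha,\alpha'}|\le e^{-l\delta^2/16}=B^{-16}$ there. Parseval's identity and Cauchy--Schwarz then give $\norm{f_{\alpha,\alpha'}}_{A,a}\le\sqrt K B^{-16}$. Inserting the two cases in \eqref{eq:average}, we obtain
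\[
\norm{\mathrm d_l^{k,n}}_{A,a}\le\frac{C\,p(\theta)\log B+\sqrt KB^{-16}}{|b_kb_n|}\qquad\text{for every }\theta\in I_a .
\]
Square this, integrate over $I_a$ against $|\sin\theta|\,d\theta/2\pi$, and sum over $a$. Conjugation by $R_z(\pi)$ shows that $p(-\theta)=p(\theta)$. Also $K|b_kb_n|^{-2}\le CB^2$ by \eqref{eq:bk}. Thus
\begin{equation}\label{eq:reduction}
\frac1W\sum_a\rho_a\norm{\mathrm d_l^{k,n}}_{A,a}^2\le C\,Y\log^2B+CB^{-30},\qquad
Y=\frac1{2|b_kb_n|^2}\int_0^\pi p(\theta)^2\sin\theta\,d\theta .
\end{equation}

\medskip\noindent\emph{Step 3: the mean square of $p$.}
Let $x_0$ be the north pole and let $\psi$ be the indicator of the cap $\{y:\dist(y,x_0)\le\delta\}$. Expand
\[
\psi(y)=\sum_{J\ge0}(2J+1)\psi_JP_J(y\cdot x_0).
\]
Here $\psi_0$ is the normalized area of the cap. From $|P_J|\le1$ and Parseval's identity,
\begin{equation}\label{eq:cap}
|\psi_J|\le\psi_0\le\frac{\delta^2}4=\frac{64\log B}{l},\qquad\sum_J(2J+1)\psi_J^2=\psi_0 .
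\end{equation}
Let $\mathcal T_\beta$ be the operator that averages a function over circles of geodesic radius $\beta$. It is a contraction of $L^2(\mathbb S^2)$ and multiplies spherical harmonics of degree $J$ by $P_J(\cos\beta)$. A rotation exchanging $y$ and $x_0$ shows that $\mathbb P(\dist(y,x)\le\delta)=\mathcal T_{\beta_k}\psi(y)$. The point $R_y(\theta)x'$ is uniform on the circle of radius $\beta_n$ about $R_y(\theta)x_0$. Hence $p(\theta)=(\mathcal T_{\beta_n}\mathcal T_{\beta_k}\psi)(R_y(\theta)x_0)$, and Parseval's identity gives
\[
Y=\sum_J(2J+1)\psi_J^2\;\frac{P_J(\cos\beta_k)^2}{|b_k|^2}\;\frac{P_J(\cos\beta_n)^2}{|b_n|^2}.
\]
By \eqref{eq:bk}, \eqref{eq:bernstein} and $|P_J|\le1$, each of the two fractions is at most $4\big(1+2\sqrt l/(J+1)\big)$, including for $J=0$. This bound no longer depends on $k$ or $n$. Splitting the sum at $J=l$ and using \eqref{eq:cap}, we find
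\[
Y\le C\psi_0+Cl\sum_J\frac{(2J+1)\psi_J^2}{(J+1)^2}
\le C\psi_0+Cl\psi_0^2\sum_{J<l}\frac1{J+1}+\frac{C\psi_0}{l}
\le\frac{C\log^3B}{l}.
\]
Insert this in \eqref{eq:reduction} and multiply by $2l+1$. \qed

\subsection{Proof of Theorem \ref{thm:transfer}}\label{app:transfer}

Let $f=\sum z_l^{k,n}\mathrm D_l^{k,n}$, and define functions on $G$ by
\[
F_a(h)=f(\theta_{a,h_1},\,2\pi h_2/M,\,2\pi h_3/M).
\]
We first compare $\norm{\mathbf z}_2$ with the norms of the $F_a$. Since $W$ is even, $|\sin\theta|$ is concave and nonnegative on each $I_a$. Its maximum there is at least $2/W$ and at most twice its mean. Hence $|\sin\theta|\le2\rho_a$ on $I_a$, and $\rho_a\ge1/W\ge1/(2B)$. Truncating the Fourier series of $|\sin\theta|$, put
\[
T(\theta)=\frac1B+\frac2\pi-\frac4\pi\sum_{j=1}^B\frac{\cos2j\theta}{4j^2-1}.
\]
The omitted terms sum to at most $1/B$ in modulus. So on $I_a$,
\[
|\sin\theta|\le T(\theta)\le|\sin\theta|+2/B\le6\rho_a .
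\]
The trigonometric polynomial $|f|^2T$ has degree at most $4B-2<M$ in each angle. Its mean over $[0,2\pi)^3$ therefore equals its mean over the grid. Orthonormality gives
\begin{equation}\label{eq:quadrature}
\norm{\mathbf z}_2^2\le\int_{[0,2\pi)^3}|f|^2T\le\frac{6(2\pi)^3}{W}\sum_a\rho_a\norm{F_a}_2^2 .
\end{equation}

Apply the sampling inequality to each $F_a$. By \eqref{eq:quadrature} and Minkowski's inequality,
\[
\norm{\mathbf z}_2\le CL\Big(\frac1W\sum_a\rho_a\norm{F_a}_\nu^2\Big)^{1/2}+\frac C{\sqrt t}\Big(\frac1W\sum_a\rho_a\norm{F_a}_A^2\Big)^{1/2}.
\]
The first square root equals $\norm{\mathbf{PAz}}_2$. For the second, note that $e^{-\ii k\phi}e^{-\ii n\chi}$ restricts to a character of $\Z_M^2$. Hence $\norm{F_a}_A\le\sum|z_l^{k,n}|N_l\norm{\mathrm d_l^{k,n}}_{A,a}$. By Minkowski's inequality and Proposition~\ref{prop:wiener}, the second square root is at most
\[
\sum_{l,k,n}|z_l^{k,n}|\Big(\frac{N_l^2}W\sum_a\rho_a\norm{\mathrm d_l^{k,n}}_{A,a}^2\Big)^{1/2}\le C\log^{5/2}(B)\,\norm{\mathbf z}_1 .
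\]
This proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:fourier}}\label{app:fourier}

The hypothesis implies $|G|\le Q^r$. If $t>|G|$, the uniform measure has the required properties, so assume $t\le|G|$. For a measure $\mu$ write $\hat\mu(\xi)=\sum_h\mu(h)\xi(h)$.

\medskip\noindent\emph{Step 1: measures with small Fourier coefficients.}
Let $0<\omega\le1$. We construct a probability measure $\lambda_\omega$ with
\begin{equation}\label{eq:bias}
|\hat\lambda_\omega(\xi)|\le\omega\quad(\xi\ne1),\qquad|\supp\lambda_\omega|\le17\,\omega^{-2}\log(4|G|).
\end{equation}
Let $\varphi$ range over the functions $\pm\operatorname{Re}\xi$ and $\pm\operatorname{Im}\xi$ with $\xi\ne1$. They have mean zero and are bounded by $1$. Put $q=\lceil16\omega^{-2}\log(4|G|)\rceil$. Choose $x_1,\dots,x_q\in G$ in turn, so that $x_j$ minimizes
\[
Z_j=\sum_\varphi\exp\Big(\frac\omega2\sum_{i\le j}\varphi(x_i)\Big)
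\]
up to a factor $1+1/q$. This tolerance allows finite precision arithmetic. By Hoeffding's lemma, the mean of $Z_j$ over $x_j\in G$ is at most $e^{\omega^2/8}Z_{j-1}$. Thus $Z_q\le4e|G|e^{q\omega^2/8}$, and for every $\varphi$,
\[
\frac1q\sum_{i\le q}\varphi(x_i)\le\frac\omega4+\frac{2\log(4e|G|)}{q\omega}\le\frac\omega2 .
\]
The empirical measure of the $x_i$ satisfies \eqref{eq:bias}.

\medskip\noindent\emph{Step 2: filters.}
A character $\xi$ is determined by the word $(\xi(\gamma_1),\dots,\xi(\gamma_r))$. The prefixes of the words of a set $S$ of characters form a tree of depth $r$, in which a node at depth $j$ carries the label $\xi(\gamma_j)$. For positive integers $b_1,\dots,b_r$, say that $S$ has \emph{type} $b=(b_1,\dots,b_r)$ if every node at depth $j-1$ has at most $b_j$ children.

Put $H_j=8rb_j$. For an odd integer $0<u<Q$, let $\mu_{b,u}$ be the distribution of $u\sum_j(h_j-h_j')\gamma_j$, where all $h_j,h_j'$ are independent and uniform in $\{0,\dots,H_j-1\}$. Then
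\begin{equation}\label{eq:filter}
|\supp\mu_{b,u}|\le(16r)^r\prod_jb_j,\qquad
\hat\mu_{b,u}(\xi)=\prod_j\mathcal F_{H_j}\big(\xi(\gamma_j)^u\big)\ge0,
\end{equation}
where $\mathcal F_H(\zeta)=|H^{-1}\sum_{h<H}\zeta^h|^2$.

We claim that a set $S$ of type $b$ has subsets $S(u)$ such that each $\xi\in S$ belongs to $S(u)$ for at least half of the $u$, and
\begin{equation}\label{eq:isolation}
\sum_{\xi\in S(u)}\hat\mu_{b,u}(\xi'\bar\xi)\le3^r\qquad\text{for every character }\xi' .
\end{equation}

Measure distance on the unit circle so that its length is $1$. Delete a node at depth $j$, together with its descendants, if its label $\zeta$ and the label $\zeta'$ of one of its siblings in the original tree have $u$th powers at distance less than $1/H_j$. Let $S(u)$ consist of the surviving leaves.

Characters below sibling nodes agree on $\gamma_1,\dots,\gamma_{j-1}$, hence on $Q\gamma_j$. So $\zeta/\zeta'$ has order $2^v$ with $2\le2^v\le Q$. For uniform odd $u$, the number $(\zeta/\zeta')^u$ is uniform among the $2^{v-1}$ primitive roots of this order. At most $2\cdot2^v/H_j$ of them are at distance less than $1/H_j$ from $1$. A given sibling thus causes a deletion with probability at most $4/H_j$. A given leaf is deleted with probability at most $\sum_j4b_j/H_j=1/2$.

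If $\zeta$ is at distance $\Delta$ from $1$, then $\mathcal F_H(\zeta)\le\min\{1,(2H\Delta)^{-2}\}$. The sum of $\mathcal F_H$ over any $1/H$-separated set is therefore at most $2(1+\sum_{i\ge1}(2i)^{-2})<3$. In the product formula \eqref{eq:filter} for $\hat\mu_{b,u}(\xi'\bar\xi)$, with $\xi'$ fixed, the $j$th factor depends only on the label of $\xi$ at depth $j$. Its sum over the surviving children of any node is at most $3$. Summing from the leaves to the root proves \eqref{eq:isolation}.

\medskip\noindent\emph{Step 3: few types are needed.}
Put $D=\lceil Q^{1/r}\rceil$, so that $D\ge2$ and $Q\le D^r\le2^rQ$. For $1\le i\le r$, let $\mathcal E_i$ be the set of integer vectors $e$ with $e_0\ge e_1\ge\dots\ge e_r=0$ and $D^{e_0}\le Q^i$. For $e\in\mathcal E_i$ put $b_j(e)=D^{e_{j-1}-e_j+1}$. Since $e_0\le r^2$,
\begin{equation}\label{eq:types}
|\mathcal E_i|\le(r^2+1)^r,\qquad\prod_jb_j(e)=D^{e_0+r}\le2^rQ^{i+1}.
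\end{equation}

Every set $S$ of at most $Q^i$ characters can be partitioned into sets $S_e$ of type $b(e)$, $e\in\mathcal E_i$. To see this, let $w_j(\xi)$ count the members of $S$ that share the prefix of length $j$ with $\xi$. Put $\xi$ in $S_e$ when $e_j=\lfloor\log_Dw_j(\xi)\rfloor$ for $0\le j\le r$. A node at depth $j-1$ in the tree of $S_e$ is a prefix of fewer than $D^{e_{j-1}+1}$ members of $S$. Each of its children is a prefix of at least $D^{e_j}$ members. So it has at most $b_j(e)$ children.

\medskip\noindent\emph{Step 4: the measure.}
Let $I\ge1$ be the least integer with $Q^I\ge t$. Then $I\le r$ and $Q^{I-1}\le t$. Let $\Gamma\le r(r^2+1)^r$ be the number of pairs $(i,e)$ with $1\le i\le I$ and $e\in\mathcal E_i$. Put
\[
\omega_i=\frac{1}{2\cdot3^r\,\Gamma}\sqrt{\frac{Q^{i-1}}t},\qquad \nu_{i,e,u}=\mu_{b(e),u}*\lambda_{\omega_i},
\]
and let $\nu$ be the average of the $\Gamma Q/2$ measures $\nu_{i,e,u}$. By \eqref{eq:bias}, \eqref{eq:filter} and \eqref{eq:types}, each of them is supported on at most
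\[
(32r)^rQ^{i+1}\cdot68\cdot9^r\,\Gamma^2\,t\,Q^{1-i}\log(4|G|)\le r^{Cr}Q^2t\log(4|G|)
\]
points. This gives the bound on $|\supp\nu|$. The construction consists of the greedy choices of Step 1 and of convolutions on $G$, so it has the stated running time.

\medskip\noindent\emph{Step 5: the sampling inequality.}
Let $F=\sum c_\xi\xi\ne0$, and rank the characters by decreasing $|c_\xi|$. Let $S_1$ contain those of rank at most $Q$. For $2\le i\le I$, let $S_i$ contain those with rank in $(Q^{i-1},Q^i]$. Then
\begin{equation}\label{eq:levels}
|c_\xi|\le Q^{-(i-1)/2}\norm F_2\quad(\xi\in S_i),\qquad
\sum_{\xi\notin S_1\cup\dots\cup S_I}|c_\xi|^2\le\frac{\norm F_2\norm F_A}{\sqrt t}.
\end{equation}
Partition $S_i$ into sets $S_{i,e}$ by Step 3. Fix $(i,e,u)$, and write $U=S_{i,e}(u)$, $\nu'=\nu_{i,e,u}$ and $F_U=\sum_{\xi\in U}c_\xi\xi$. We have
\[
\int F\,\overline{F_U}\,d\nu'=\sum_{\xi\in U}|c_\xi|^2+\sum_{\xi'}c_{\xi'}\sum_{\xi\in U\setminus\{\xi'\}}\overline{c_\xi}\;\hat\mu_{b(e),u}(\xi'\bar\xi)\,\hat\lambda_{\omega_i}(\xi'\bar\xi).
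\]
By \eqref{eq:bias}, \eqref{eq:isolation} and \eqref{eq:levels}, the double sum has modulus at most
\[
\norm F_A\cdot Q^{-(i-1)/2}\norm F_2\cdot3^r\omega_i=\frac{\norm F_2\norm F_A}{2\Gamma\sqrt t}.
\]
The Gram matrix of $U$ in $L^2(\nu')$ is Hermitian, and by \eqref{eq:isolation} its absolute row sums are at most $3^r$. Hence $\norm{F_U}_{\nu'}\le3^{r/2}\norm F_2$. Cauchy--Schwarz now gives
\[
\sum_{\xi\in S_{i,e}(u)}|c_\xi|^2\le3^{r/2}\norm F_2\norm F_{\nu_{i,e,u}}+\frac{\norm F_2\norm F_A}{2\Gamma\sqrt t}.
\]
The mean of the left side over $u$ is at least $\frac12\sum_{\xi\in S_{i,e}}|c_\xi|^2$. The mean of $\norm F_{\nu_{i,e,u}}$ over all triples is at most $\norm F_\nu$. Sum over the $\Gamma$ pairs $(i,e)$ and add the remainder from \eqref{eq:levels}:
\[
\norm F_2^2\le2\cdot3^{r/2}\,\Gamma\,\norm F_2\norm F_\nu+\frac{2\norm F_2\norm F_A}{\sqrt t}.
\]
Divide by $\norm F_2$ and note that $2\cdot3^{r/2}\Gamma\le r^{Cr}$. \qed

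\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $Q=2^{\lceil(\log_2M)/\kappa\rceil}$. Then $Q^\kappa\ge M\ge K$ and $Q^3\le8M^{3/\kappa}\le CN^{1/\kappa}$. In each cyclic factor $\Z_{M'}$ of $G=\Z_K\times\Z_M^2$, take the elements $\max\{1,M'/Q^j\}$ for $j=1,\dots,\kappa$. The first is annihilated by $Q$, $Q$ times each later one is a multiple of its predecessor, and the last equals $1$. Listing these elements for the three factors in turn verifies the hypothesis of Proposition~\ref{prop:fourier} with $r=3\kappa$.

Apply that proposition with $t=C's\log^5B$. If the universal constant $C'$ is large enough, Theorem~\ref{thm:transfer} shows that $\boldsymbol\Psi=\mathbf{PA}$ satisfies \eqref{eq:nsp} with $L\le\kappa^{C\kappa}$. Since $W\le2N^{1/6}$ and $|G|\le CN$,
\[
m=W|\supp\nu|\le W\,r^{Cr}Q^3t\log(4|G|)\le\kappa^{C\kappa}N^{1/6+1/\kappa}s\log^6N,
\]
and the running time is as stated.

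By \eqref{eq:noise}, $\mathbf g$ is feasible for the convex program. Hence $\norm{\mathbf g^\#}_1\le\norm{\mathbf g}_1$ and $\norm{\mathbf{PA}(\mathbf g^\#-\mathbf g)}_2\le2\epsilon$. Lemma~\ref{lem:recovery} gives the error bound. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Put $\tau=\sqrt{(\log B)/B}$ and fix $w\in[-\frac12,\frac12]$. Consider the functions $\mathrm D_l^{k,l}$ with $B/2\le l<B$ and $|k/l-w|\le\tau$. For large $B$ there are at least $B^2\tau/4\ge\sqrt N\ge s$ of them; choose $s$. By \eqref{eq:binomial} and Hoeffding's inequality,
\[
|\mathrm d_l^{k,l}(\theta)|^2\le\exp\big(-(k-l\cos\theta)^2/l\big).
\]
Outside the belt $\{|\cos\theta-w|\le9\tau\}$ this is at most $e^{-64\tau^2l}\le B^{-32}$.

Suppose that the belt contains fewer than $s$ sampling points. Then some combination $g$ of the chosen functions, with $\norm{\mathbf g}_2=1$, vanishes at all of them. At the other sampling points $|g|\le\sqrt{sB}\,B^{-16}\le B^{-14}$. With $\epsilon=B^{-14}$, the data $\mathbf y=0$ are consistent with both $\mathbf g$ and $-\mathbf g$. For one of these the decoder has error at least $1>N\epsilon$, a contradiction.

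So every such belt contains at least $s$ points. There are at least $1/(19\tau)$ disjoint belts, and therefore $m\ge s/(19\tau)\ge cN^{1/6}s/\sqrt{\log N}$. \qed

\end{document}
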